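# Adversarial Elicitation with a Grain of Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much commitment does a principal need to rule out babbling? I study cheap talk games in which the agent's preferences may depend on the state and an algorithm may decide at most a fraction $\chi$ of cases. Mechanisms are judged by their worst equilibrium, and no equilibrium is excluded. Under a conflict-of-interest condition, any $\chi>0$ suffices to select any strict, locally stable cheap talk equilibrium. It is played, in all but a fraction $\chi$ of cases, in every equilibrium of a mechanism that uses no transfers and hides nothing from the principal. This covers all partition equilibria of the quadratic Crawford–Sobel model with a positive, continuous, log-concave density. If messages may also be garbled, then in generic finite games with at least three actions the largest guarantee equals the largest equilibrium payoff at every $\chi>0$. The mechanism sorts cases at random into many categories and lets the principal secretly choose one to automate. In quadratic games without garbling, both features are needed for a non-vanishing gain as $\chi\to0$.

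## 1 Introduction

How much authority must a decision maker hand to a rule before she can count on being informed? If she hands over none, she can count on nothing. Every cheap talk game has a babbling equilibrium, and so does every mediated version of it. The gains from communication therefore depend on the players coordinating on a favorable equilibrium.

Iakovlev (2026) proposed treating the probability of commitment as a design variable and judging each mechanism by its *guarantee*, the principal's payoff in its worst equilibrium. He studies an agent with state-independent preferences. Pooling cannot be eliminated in that case, so he excludes it by assumption, and the mechanisms he recommends commit almost always. What can be guaranteed when preferences are general, pooling is counted, and commitment is scarce?

I show that, under a conflict-of-interest condition (Assumption 1), equilibrium selection requires almost no commitment.

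- **Selection.** Any strict, locally stable equilibrium can be made the outcome of every equilibrium, outside an arbitrarily small fraction of cases, with an arbitrarily small probability of commitment (Theorem 1). Stability follows from strictness when there are finitely many states or finitely many actions.
- **Value.** Suppose that there are finitely many states, that a regularity condition holds, and that messages can be garbled. At every $\chi>0$, the largest guarantee equals the best equilibrium payoff the principal could obtain if the agent knew only his own preferences (Theorem 2). When his preferences differ across states, the worst-case criterion costs her nothing.
- **Crawford–Sobel.** With quadratic losses and a positive, continuous, log-concave density, the most informative equilibrium can be selected. With a uniform prior, bias $b<1/2$ and garbling, the guarantee tends to the optimal mediation payoff $-b(1-b)/3$ as $\chi\downarrow0$. At $\chi=0$ it is $-1/12$ (Theorem 3).

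Commitment spread evenly over cases is too weak to do this (Proposition 2). The mechanism concentrates it instead. Cases are assigned at random to $K$ categories, and the principal secretly names one category to be automated. She is given incentives to name the first category in which communication fails. But communication cannot fail in a category that the agent expects to be automated. So there is no first failure, although the threat covers at most $1/K$ of the cases.

Section 2 reviews the literature and Section 3 presents the model. Section 4 gives the whole argument in an example. Section 5 states the benchmarks, Section 6 the main results, and Section 7 their limits. Section 8 contains the proofs.

## 2 Literature

The worst-case criterion for partial commitment, and the reading of commitment as automation, come from Iakovlev (2026). Selection in cheap talk is more often approached by restricting beliefs or strategies (Farrell, 1993; Chen, Kartik and Sobel, 2008). I keep the solution concept and change the protocol.

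Work on mediation and limited commitment evaluates a mechanism by its best equilibrium (Myerson, 1982; Bester and Strausz, 2001; Goltsman, Hörner, Pavlov and Squintani, 2009; Doval and Skreta, 2022). I use Myerson's revelation principle and the optimal mediation rule of Goltsman et al., and give conditions under which their payoffs can be guaranteed. Geffner (2026) considers the worst equilibrium when a receiver commits to state- and action-contingent payments. He finds that she can guarantee only her babbling payoff.

The construction borrows three devices from Abreu and Matsushima (1992): cutting the outcome into many small pieces, concentrating an incentive on the first piece that goes wrong, and eliciting information through a rarely used lottery. Their planner is committed to the entire outcome function. Here almost every action is chosen freely after the message is received, so the principal's response is itself a source of multiplicity. Allocating scarce enforcement by priority also appears in Kleiman and Kilmer (2009).

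Baliga, Corchón and Sjöström (1997) study implementation by an uncommitted planner, with several completely informed agents and restrictions on off-path beliefs. Barthélemy and Mengus (2024) show that arbitrarily weak commitment yields a unique equilibrium in a class of macroeconomic games. Their message is close to mine, but they study policy rules rather than the elicitation of private information.

## 3 The Model

An agent (he) observes a state $\theta\in\Theta$, drawn from a full-support prior $\rho$. A principal (she) must choose an action $a\in\mathcal A$. Both sets are compact metric spaces. The utilities $u_A(a,\theta)$ and $u_P(a,\theta)$ are continuous and are extended linearly to lotteries and signed measures. I normalize $u_P$ so that its values lie in an interval of length one. There are no transfers.

The leading case is the *quadratic game*, in which $\Theta\subseteq[0,1]$ has at least two points, $\mathcal A=[0,1]$, and
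$$u_P=-(a-\theta)^2,\qquad u_A=-(a-\theta-b)^2,\qquad b>0.$$

**Mechanisms.** A mechanism $Q$ has finite sets of *notes* $C$, *categories* $J$, messages $M_j$ and signals $S_j$. It is played as follows.

1. The principal files a note $c\in C$, which the agent does not see.
2. A category $j$ is drawn publicly with probability $P_j>0$, independently of $c$ and $\theta$.
3. The agent sends a message $m\in M_j$.
4. A lottery $g(\cdot\mid c,j,m)$ either imposes an action or produces a signal $s\in S_j$. In the second case the principal sees $s$ and takes any action she likes.

The *commitment level* is the largest probability of an imposed action that any play can produce:
$$\chi(Q)=\max_{c}\sum_jP_j\max_m g(\mathcal A\mid c,j,m).$$

A mechanism is *transparent* if the signal always equals the message. It is *simple* if it has one note and one category. Iakovlev's mechanisms are simple and transparent. Plain cheap talk is simple and transparent with $\chi(Q)=0$.

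**Worst-case implementation.** Let $\mathcal E(Q)$ be the set of all Bayes–Nash equilibria, including mixed and pooling ones. It is nonempty (Section 8). Let $V(Q,E)$ be the principal's expected payoff in equilibrium $E$. The object of study is
$$V^\star(\chi)=\sup_{Q:\,\chi(Q)\le\chi}\ \inf_{E\in\mathcal E(Q)}V(Q,E).$$

## 4 Illustrative example

Take the quadratic game with equally likely states $0$ and $1$ and bias $b=1/4$. Cheap talk has a truthful equilibrium, worth $0$ to the principal, and a babbling equilibrium, worth $-1/4$. Describe a rule by its responses to messages $0$ and $1$. Call $(0,1)$ the *literal* rule and $(1/4,3/4)$ the *hedged* rule.

Fix $K\ge1$, and put $q=1/(K+9)$ and $\delta=q/20$. The mechanism has three parts.

- **The note.** For each $j=1,\dots,K$ the principal writes down the literal or the hedged rule. Let $x$ be the first $j$ at which she hedges, with $x=0$ if there is none. She also writes an *order* $y\in\{0,\dots,K\}$.
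- **Category $j$**, drawn with probability $q$. The agent sends $0$ or $1$. With probability $q$ the rule written for $j$ is imposed. Otherwise the literal rule is imposed if $y=j$, and the principal sees the message and decides if $y\ne j$.
- **The audit category**, drawn with probability $9q$. The agent either declines, and action $1$ is imposed, or makes a guess $z\in\{0,\dots,K\}$. After a guess, with probability $1-\delta$ the action is $0$ if $z=y$ and $1/2$ if not. With probability $\delta$ it is $1/4$ if $z=x$ and $0$ if not.

This mechanism is transparent, and its commitment level is at most $11/(K+9)$.

**Lemma 1.** *In every equilibrium, the action equals the state in categories $1,\dots,K$.*

**Proof.** Let $\lambda_j$ be the probability of a false message in category $j$. If $\lambda_j\le1/6$, Bayes' rule puts the principal's response to $0$ in $[0,1/4]$ and her response to $1$ in $[3/4,1]$. The literal and hedged rules have the same property. Against such responses both types strictly prefer the truth. Hence either $\lambda_j=0$ or $\lambda_j>1/6$. Call $j$ *bad* in the second case.

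In the audit, type $1$ declines and type $0$ guesses. A change in $x$ therefore moves the principal's payoff from the audit by at most $9q\delta/32<q^2/48$. Hedging at $j$ changes her payoff from category $j$ by $q^2(\lambda_j-1/8)/2$. This equals $-q^2/16$ if $\lambda_j=0$ and exceeds $q^2/48$ if $j$ is bad. So she hedges exactly at the bad categories, and $x$ is the first of them.

Type $0$ is indifferent between actions $0$ and $1/2$, so he guesses $z=x$. Matching the order to his guess is worth $9q(1-\delta)/8>q$ to the principal. The order changes her payoff elsewhere by at most $q$. Thus $y=x$.

If $x\neq0$, category $x$ is decided entirely by the literal and hedged rules. The agent is then truthful there, a contradiction. So no category is bad, she never hedges, and her own responses are literal. ∎

## 5 Benchmarks

The no-communication payoff and the best equilibrium payoff are
$$V_B=\max_a\mathbb E_\rho[u_P(a,\theta)],\qquad \overline V(\chi)=\sup_{Q:\,\chi(Q)\le\chi}\ \sup_{E\in\mathcal E(Q)}V(Q,E).$$

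Without commitment, $V^\star(0)=V_B$. The principal can always ignore her signal, and it is an equilibrium for her to do so while the agent pools. By contrast, $\overline V(0)$ is the payoff from optimal mediation.

For finite $\Theta$, the revelation principle describes $\overline V(\chi)$. A *direct mechanism* has a finite set $S\subseteq\mathcal A$ of recommendations. It assigns to each report $\theta$ a measure $\pi_\theta$ of imposed actions and a measure $\nu_\theta$ on $S$, with combined mass one.

**Proposition 1.** *Let $\Theta$ be finite. Then $\overline V(\chi)$ is the supremum of $\sum_\theta\rho(\theta)u_P(\pi_\theta+\nu_\theta,\theta)$ over direct mechanisms that satisfy, for all $\theta,\theta'\in\Theta$, $a\in S$ and $a'\in\mathcal A$,*
$$\pi_\theta(\mathcal A)\le\chi,\qquad u_A(\pi_\theta+\nu_\theta,\theta)\ge u_A(\pi_{\theta'}+\nu_{\theta'},\theta),$$
$$\sum_\theta\rho(\theta)\nu_\theta(a)\,[u_P(a,\theta)-u_P(a',\theta)]\ge0.$$

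The guarantee faces a second bound. Form the *reduced game* by merging states in which the agent has the same preferences over lotteries, and give the principal her conditional expected utility in each merged state. Let $\overline V_{\rm red}(\chi)$ be the value of Proposition 1 in this game. Every mechanism has an equilibrium in the reduced game, and this is also an equilibrium in the original game. Therefore
$$V^\star(\chi)\le\overline V_{\rm red}(\chi).\tag{1}$$

With state-independent preferences the right side is $V_B$. This is why pooling must be excluded by assumption in that setting.

## 6 Worst-case implementation

### 6.1 Evenly spread commitment fails

**Proposition 2.** *In a quadratic game, every transparent mechanism $Q$ has an equilibrium $E$ with*
$$V(Q,E)\le V_B+\tfrac54\,\chi(Q)\min\{|C|,|J|\}.$$
*If $Q$ is also simple and $\chi(Q)\le v/(1+v)$, where $v$ is the prior variance, it has an equilibrium with $V(Q,E)\le V_B$.*

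The obstacle is a version of Iakovlev's Socrates Effect. The agent can correlate his messages slightly with the state, so that the principal's responses offset the algorithm's. The expected action then does not depend on the message. To keep a fixed gain as $\chi\to0$, a transparent mechanism needs at least order $1/\chi$ categories and order $1/\chi$ notes.

### 6.2 Selection

**Assumption 1 (Conflict of interest).**

(i) In no state is the agent indifferent among all actions, and the principal is not indifferent among all actions under the prior.

(ii) There are a state $\theta^\circ$ and two finitely supported lotteries with the following property. In every state where the agent has the same preferences as in $\theta^\circ$, he is indifferent between the lotteries and the principal strictly prefers the first.

If the agent's preferences differ across states, (ii) says only that in some state $u_P(\cdot,\theta)$ is not an affine function of $u_A(\cdot,\theta)$. Assumption 1 holds in every quadratic game, and in generic finite games with at least three actions.

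In a simple mechanism, write $\sigma$ for the agent's strategy. A *rule* $\alpha$ assigns a lottery over actions to each signal. It is *$r$-close* to a pure rule $\alpha^*$ if, at each signal $s$, it uses only actions at distance at most $r$ from $\alpha^*(s)$.

**Definition.** An equilibrium $(\sigma^*,\alpha^*)$ of a simple mechanism is *strict* if each strategy is the unique best response to the other, up to null sets of states. It is *stable* if it is strict and there is $r>0$ such that, for all $p\in[0,1]$, the following two conditions imply $\sigma=\sigma^*$:

- $\sigma$ is a best response to $p\alpha^*+(1-p)\alpha$;
- $\alpha$ is a best response to $\sigma$ and is $r$-close to $\alpha^*$.

Stability says that the equilibrium remains locally isolated when its own rule is imposed with some probability. It places no restriction on distant equilibria.

Every strict equilibrium is stable if $\Theta$ is finite, because each type's strict preference survives small changes in the actions. The same holds if $\mathcal A$ is finite, because for small $r$ the only $r$-close rule is $\alpha^*$.

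**Theorem 1 (Selection).** *Suppose Assumption 1 holds. Let $E^*$ be a stable equilibrium of a simple mechanism $Q_0$. For every $\varepsilon>0$ there is a mechanism $Q$ such that:*

1. *$\chi(Q)\le\chi(Q_0)+\varepsilon$, and $Q$ is transparent if $Q_0$ is;*
2. *in a fixed set of categories of total probability at least $1-\varepsilon$, every equilibrium of $Q$ induces exactly the joint distribution of states and actions of $E^*$.*

*If $\Theta$ is finite, $O(1/\varepsilon)$ categories suffice as $\varepsilon\to0$.*

When $Q_0$ is plain cheap talk, the theorem selects any stable equilibrium with commitment level at most $\varepsilon$ and no garbling. By Proposition 2, the order $1/\varepsilon$ cannot be improved in general.

### 6.3 Proof sketch

The proof follows the example. The first step is a gap. In equilibrium, each category is either so close to $E^*$ that distant rules are clearly worse than $\alpha^*$, or so far from it that some distant rule does at least as well. The principal writes down a rule for each category. That rule is occasionally applied, and she receives a small reward for writing a distant one. She therefore identifies the failing categories exactly.

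Her diagnosis cannot trigger automation directly. Imposing $\alpha^*$ where the agent misreports is costly to her, so she could gain by concealing the failure. The mechanism therefore asks for a separate order and uses the agent to link the two. In an audit he is rewarded for guessing her diagnosis, and she is rewarded for matching her order to his guess.

Assumption 1(ii) lets her reward be almost neutral for him. His reward can then be too small to distort her diagnosis. Finally, her stake in the order is at most $1/K$, so for large $K$ a rare audit outweighs it.

### 6.4 The worst-case optimal payoff

**Assumption 2 (Regularity).** In the reduced game, every action that is optimal for the principal at some belief is uniquely optimal at some belief.

This holds whenever her best response is always unique. It also holds in generic finite games.

**Theorem 2.** *Let $\Theta$ be finite, and suppose Assumptions 1 and 2 hold. Then*
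$$V^\star(\chi)=\overline V_{\rm red}(\chi)\qquad\text{for every }\chi\in(0,1].$$
*In particular, if no two states give the agent the same preferences, then $V^\star(\chi)=\overline V(\chi)$ for every $\chi>0$.*

Thus, in generic finite games with at least three actions, the largest guarantee and the largest equilibrium payoff can differ only at $\chi=0$. Whenever mediation is valuable in such a game, the guarantee jumps at zero.

### 6.5 The Crawford–Sobel model

With a continuum of states, some types are always nearly indifferent, so stability has to be verified.

**Theorem 3.** *Consider the quadratic game with $\Theta=[0,1]$.*

*(a) Suppose the prior has a positive, continuous, log-concave density. Then every partition equilibrium of Crawford and Sobel (1982), played with one message per interval, is stable. Hence it can be selected, in the sense of Theorem 1, by a transparent mechanism with an arbitrarily small commitment level.*

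*(b) Suppose the prior is uniform and $b<1/2$. Then for every $\chi>0$,*
$$-\frac{b(1-b)}3\ \le\ V^\star(\chi)\ \le\ \overline V(\chi)\ \le\ -\frac{b(1-b)}3+\frac{2\chi}3.$$

## 7 Discussion

In Iakovlev's interpretation, occasional human review disciplines an automated system. With state-dependent preferences the roles can be reversed: occasional automation disciplines a system run by a human. For this to work without garbling, Proposition 2 shows that in quadratic games the algorithm must take input from the human. In equilibrium she never orders a category automated, but her readiness to do so removes the bad equilibria.

Because no equilibrium is excluded, the guarantee tolerates small errors in the utilities. For a fixed mechanism, a limit of equilibria under uniformly converging utilities is an equilibrium. A small perturbation can therefore lower the guarantee only slightly.

The results have several limits. Assumption 1(ii) fails under identical interests and with only two actions, and I do not characterize those cases. Theorem 1 does not select mixed or unstable equilibria. The designer must control the message sets and keep the note secret. Finally, $\chi$ measures only commitment to actions. The protocol is taken to be enforceable, and in Theorems 2 and 3(b) this includes the garbling of messages.

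## 8 Proofs

Identify strategies of the agent that agree $\rho$-almost everywhere, and give them the weak\* topology. Give lotteries the weak topology. Both players' sets of mixed strategies are then compact, convex and metrizable. Expected payoffs are jointly continuous and affine in each player's strategy, so best-response correspondences have closed graphs.

The Kakutani–Fan–Glicksberg theorem states that a correspondence with a closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. It implies $\mathcal E(Q)\ne\varnothing$.

### 8.1 Proof of Proposition 1

A direct mechanism satisfying the constraints has a truthful and obedient equilibrium.

Conversely, fix an equilibrium of a mechanism with $\chi(Q)\le\chi$. At each of the finitely many triples $(c,j,s)$ reached with positive probability, the principal randomizes over best responses. By Carathéodory's theorem, replace each such lottery with a finitely supported lottery over best responses that gives both players the same payoffs in every state.

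Let $\pi_\theta$ and $\nu_\theta$ be the resulting measures of imposed and freely chosen actions in state $\theta$. The first constraint follows from $\chi(Q)\le\chi$. The second holds because type $\theta$ can imitate type $\theta'$. The third follows by summing the principal's optimality conditions over the triples at which she chooses $a$. ∎

### 8.2 Proof of Proposition 2

Let $\bar\theta$ be the prior mean, and put $\bar p_j=\max_{c,m}g(\mathcal A\mid c,j,m)$. Call category $j$ *light* if $\bar p_j\le v/(1+v)$, and *heavy* otherwise.

*Play in a light category.* Fix a distribution $\xi$ over notes and a distribution $w$ over messages. Under $\xi$, let $p_m$ be the probability that an action is imposed after message $m$, and let
$$k_m=\mathbb E[(a-\bar\theta)\mathbf 1\{\text{an action is imposed}\}\mid m].$$
All the $k_m$ lie in $[-\bar p_j\bar\theta,\ \bar p_j(1-\bar\theta)]$, an interval of length $\bar p_j$. Let $k$ be their average with weights proportional to $w_m/(1-p_m)$. Define
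$$a_m=\bar\theta+\frac{k-k_m}{1-p_m},\qquad \sigma(m\mid\theta)=w_m\Big[1+\frac{(a_m-\bar\theta)(\theta-\bar\theta)}{v}\Big].$$
Then $\sum_mw_m(a_m-\bar\theta)=0$ and $|a_m-\bar\theta|\le\bar p_j/(1-\bar p_j)\le v$. So $\sigma$ is a strategy. The bracket is the density, relative to $\rho$, of a belief with mean $a_m$. Hence $a_m$ is a best response to $m$.

Under these responses every message gives the expected action $\bar\theta+k$. All types therefore rank messages by the second moment of the action. So $\sigma$ is a best response if $w$ is supported on the messages that minimize this moment. All these objects are continuous in $(\xi,w)$.

*A fixed point.* Consider the following variables and requirements.

- In each light category, $w$ is supported on the minimizers just described.
- In each heavy category, the agent's strategy is a best response.
- In each heavy category, the responses $a_m\in[\min\Theta,\max\Theta]$ maximize $\int\sigma(m\mid\theta)u_P(a_m,\theta)\,d\rho$.
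- The distribution $\xi$ is supported on notes that are optimal given all these strategies and responses.

The associated correspondence has a closed graph and nonempty convex values, so it has a fixed point. Given the message, whether an action is imposed is independent of the state. The responses are therefore optimal after every note, and the fixed point is an equilibrium.

*Payoffs.* In a light category $\mathbb E[a\mid\theta]$ is constant, so the principal gets at most $-v=V_B$. This proves the second claim. In a heavy category she gets at most $0=V_B+v<V_B+(1+v)\bar p_j$. Her overall payoff is thus at most $V_B+(1+v)\sum_jP_j\bar p_j$.

Each term of the sum is at most $\chi(Q)$, so the sum is at most $|J|\chi(Q)$. Bounding the maximum over notes by a sum shows that it is also at most $|C|\chi(Q)$. Since $v\le1/4$, the first claim follows. ∎

### 8.3 Proof of Theorem 1

If $Q_0$ has no signals, $E^*$ is its only equilibrium and we take $Q=Q_0$. Otherwise write $E^*=(\sigma^*,\alpha^*)$, and let $V(\sigma,\alpha)$ be the principal's payoff in $Q_0$. It is affine in $\alpha$.

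Let $r$ be as in the definition of stability. Let $F$ be the compact set of pure rules that are at distance at least $r$ from $\alpha^*$ at some signal. Reduce $r$ if necessary so that $F$ is nonempty. Define the continuous function
$$G(\sigma)=\max_{\alpha\in F}V(\sigma,\alpha)-V(\sigma,\alpha^*).$$
By strictness, $G(\sigma^*)=-4\beta$ for some $\beta>0$. Call $\sigma$ *good* if $G(\sigma)\le-3\beta$, and *bad* if $G(\sigma)\ge0$. A best response is a mixture of pure best responses, so
$$G(\sigma)<0\ \Longrightarrow\ \text{every best response to $\sigma$ is $r$-close to $\alpha^*$.}\tag{2}$$

**Lemma 2 (Gap).** *There is $\bar\gamma\in(0,1)$ with the following property. Let $\gamma\in[0,\bar\gamma]$ and $p\in[0,1]$, and let $\alpha'$ be any rule. Suppose that $\alpha$ is a best response to $\sigma$, and that $\sigma$ is a best response to*
$$\gamma\alpha'+(1-\gamma)\big[p\alpha^*+(1-p)\alpha\big].\tag{3}$$
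*Then $\sigma$ is either good or bad. If $p=1$, it is good.*

**Proof.** Otherwise there are counterexamples with $\gamma_n\to0$. Each has $G(\sigma_n)>-3\beta$, and either $G(\sigma_n)<0$ or $p_n=1$. Pass to a subsequence on which the same alternative holds and $(\sigma_n,\alpha_n,p_n)\to(\sigma,\alpha,p)$. In the limit, $\alpha$ is a best response to $\sigma$, and $\sigma$ is a best response to $p\alpha^*+(1-p)\alpha$.

Under the first alternative, $\alpha$ is $r$-close to $\alpha^*$ by (2), so stability gives $\sigma=\sigma^*$. Under the second, strictness gives $\sigma=\sigma^*$. Both contradict $G(\sigma)\ge-3\beta$. ∎

An *audit* consists of a finite set of messages and an imposed lottery that depends on the message and on a pair $(x,y)\in\{0,\dots,K\}^2$. The agent does not observe the pair.

**Lemma 3 (Audit).** *For every $\kappa>0$ there is $h>0$ such that, for every $K$, some audit has the following property. Let the agent play any best response to any distribution of $(x,y)$ that is independent of the state. Let $H(x,y)$ be the principal's payoff from the pair $(x,y)$ against this response. Then:*

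*(a) $|H(x,y)-H(x',y)|\le\kappa h$ for all $x,x',y$.*

*(b) If the distribution gives probability one to $x=x^*$, then $H(x,x^*)\ge H(x,y)+h$ for all $x$ and all $y\ne x^*$.*

*If $\Theta$ is finite, $h$ can be chosen independently of $\kappa$.*

**Proof.** A *direction* is a finitely supported signed measure on $\mathcal A$ of total mass zero. Let $\Theta^\circ$ be the set of states in which the agent has the same preferences as in $\theta^\circ$. It is compact, because his utility is continuous and is never constant in the action.

By Assumption 1 and rescaling, there are directions $d$ and $e$ such that on $\Theta^\circ$ we have $u_A(d,\theta)=0$, $u_P(d,\theta)>1$ and $u_A(e,\theta)>1$. Put $B=\max_\theta|u_P(e,\theta)|$, and choose $\delta\in(0,1]$ with $4B\delta\le\kappa$. Choose an open set $O\supseteq\Theta^\circ$ on which
$$|u_A(d,\theta)|<\delta,\qquad u_P(d,\theta)>1,\qquad u_A(e,\theta)>1.\tag{4}$$
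If $\Theta$ is finite, take $O=\Theta^\circ$.

*Screening out the other states.* For $\theta\notin O$, the linear functionals $u_A(\cdot,\theta)$ and $u_A(\cdot,\theta^\circ)$ on directions are nonzero and are not positive multiples of each other. So some direction $f$ has $u_A(f,\theta)>0>u_A(f,\theta^\circ)$. By compactness of $\Theta\setminus O$, there are finitely many directions $f_i$ such that
$$\psi(\theta)=\max_iu_A(f_i,\theta)$$
is positive outside $O$ and negative at $\theta^\circ$. If $O=\Theta$, use the single direction $-e$.

These two properties survive when each $f_i$ is replaced by $f_i-te$ for small $t>0$. The zero sets of the resulting functions $\psi-t\,u_A(e,\cdot)$ lie in $O$, and by (4) they are disjoint for different $t$. One of them has probability zero. We may therefore assume $\rho(\psi=0)=0$.

Put $\mu=\rho(\psi<0)$, which is positive by full support. Choose $\eta>0$ so that
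$$\rho(\psi<-\eta)\ge\mu/2,\qquad\rho(\psi\le\eta)\le2\mu,\qquad\{\psi\le\eta\}\subseteq O.$$
Choose $\tau>0$ with $\tau\big(|u_A(d,\theta)|+|u_A(e,\theta)|\big)\le\eta$ for all $\theta$.

*The audit.* Let $\ell$ be the uniform lottery on the union of the supports of $d$, $e$ and the $f_i$. Choose $\omega>0$ so small that all the measures $\ell+\omega f_i$ and $\ell+\omega\tau(sd+s'e)$, for $s,s'\in[0,1]$, are lotteries. The agent either picks an index $i$ and receives $\ell+\omega f_i$, or makes a guess $z\in\{0,\dots,K\}$ and receives
$$\ell+\omega\tau\big(\mathbf 1\{z=y\}\,d+\delta\,\mathbf 1\{z=x\}\,e\big).$$

Relative to $\ell$, his best index is worth $\omega\psi(\theta)$, and any guess is worth between $-\omega\eta$ and $\omega\eta$. So he guesses if $\psi<-\eta$ and does not if $\psi>\eta$. The probability of a guess thus lies in $[\mu/2,2\mu]$, and almost all guesses come from states in $O$.

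Set $h=\omega\tau\mu/2$. Changing $x$ changes $H$ by at most $2\mu\,\omega\tau\delta B=4B\delta h\le\kappa h$. This proves (a).

Now suppose $x=x^*$ with probability one. For $\theta\in O$, the gain from guessing $x^*$ rather than $z\ne x^*$ is $\omega\tau$ times
$$\big[\Pr(y=x^*)-\Pr(y=z)\big]u_A(d,\theta)+\delta\,u_A(e,\theta),$$
which is positive by (4). So almost every guess is $x^*$. Since $u_P(d,\theta)>1$ on $O$, changing $y$ to $x^*$ raises $H$ by at least $\omega\tau\mu/2=h$. This proves (b).

Finally, $\omega$, $\tau$ and $\mu$ depend on $\kappa$ only through $O$, which is fixed when $\Theta$ is finite. ∎

**The mechanism.** By uniform continuity, there is a finite set $F_0\subseteq F$ such that
$$\max_{\alpha\in F_0}V(\sigma,\alpha)\ge\max_{\alpha\in F}V(\sigma,\alpha)-\beta\quad\text{for all }\sigma.\tag{5}$$
By Assumption 1(i), there are actions $a^+$ and $a^-$ with $\Delta=\mathbb E_\rho[u_P(a^+,\theta)-u_P(a^-,\theta)]>0$. Fix constants in the following order.

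1. Choose $\gamma\in(0,\bar\gamma]$ so that $\gamma+R\le\varepsilon/2$, where $R=2\beta\gamma/\Delta$.
2. Take $h$ from Lemma 3 with $\kappa=\beta\gamma/4$, and put $L=2/h$.
3. Put $K=\lceil2(1+L)/\varepsilon\rceil$ and $q=1/(K+RK+L)$.

A note is $c=(\alpha^1,\dots,\alpha^K;y)$, with written rules $\alpha^j\in F_0\cup\{\alpha^*\}$ and an order $y\in\{0,\dots,K\}$. It *challenges* category $j$ if $\alpha^j\ne\alpha^*$. Let $n(c)$ be the number of challenges. Let $x(c)$ be the first challenged category, or $0$ if there is none. There are $K+2$ categories.

- **Regular category $j\le K$**, with probability $q$. Run $Q_0$. If it produces a signal $s$, then with probability $\gamma$ impose $\alpha^j(s)$. With the remaining probability, impose $\alpha^*(s)$ if $y=j$, and pass $s$ to the principal if $y\neq j$.
- **The reward category**, with probability $RKq$. Impose $a^+$ with probability $n(c)/K$, and $a^-$ otherwise.
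- **The audit category**, with probability $Lq$. Run the audit of Lemma 3 on $(x(c),y)$.

The mechanism is transparent if $Q_0$ is. The last two categories have total probability at most $R+L/K\le\varepsilon$, and
$$\chi(Q)\le\chi(Q_0)+\gamma+\frac1K+R+\frac LK\le\chi(Q_0)+\varepsilon.$$
For finite $\Theta$, $L$ does not depend on $\varepsilon$, so $K=O(1/\varepsilon)$.

**Its equilibria.** Fix any equilibrium, and let $\sigma^j$ be the agent's strategy in regular category $j$. After any note she uses with $y\ne j$, the principal best responds to $\sigma^j$. The agent therefore faces a rule of the form (3). In it, $p=\Pr(y=j)$, the rule $\alpha'$ is her average written rule, and $\alpha$ is her average response given $y\ne j$. If $p=1$, let $\alpha$ be any best response. By Lemma 2, each regular category is good or bad. Let $x^*$ be the first bad one, or $0$ if there is none.

Put $D_0=0$ and $D_j=\max_\alpha V(\sigma^j,\alpha)-V(\sigma^j,\alpha^*)\in[0,1]$. Suppose the principal files $c$ and then acts optimally. Up to a constant, her payoff is $q$ times
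$$\gamma\sum_{j=1}^K\Big[V(\sigma^j,\alpha^j)-V(\sigma^j,\alpha^*)+2\beta\,\mathbf 1\{\alpha^j\ne\alpha^*\}\Big]-(1-\gamma)D_y+L\,H(x(c),y).\tag{6}$$
Every note she uses maximizes (6).

*Step 1: she challenges exactly the bad categories.* The $j$th bracket is zero if $j$ is not challenged. If $j$ is good, every challenge makes it at most $-\beta$. If $j$ is bad, some challenge makes it at least $\beta$, by (5).

Withdrawing a challenge to a good category, or adding a suitable challenge to an unchallenged bad one, thus raises the first term by at least $\gamma\beta$. By Lemma 3(a), the last term falls by at most $L\kappa h=\gamma\beta/2$. So every note she uses challenges exactly the bad categories, and has $x(c)=x^*$.

*Step 2: she orders $y=x^*$.* By Step 1 and Lemma 3(b), replacing $y\ne x^*$ with $x^*$ raises the last term of (6) by at least $Lh=2$. It lowers the middle term by at most $1$.

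*Step 3: no category is bad.* If $x^*\neq0$, Step 2 gives $p=1$ in category $x^*$. By Lemma 2 that category is good, a contradiction.

Her note is therefore $(\alpha^*,\dots,\alpha^*;0)$. In each regular category the agent faces $\gamma\alpha^*+(1-\gamma)\alpha$, where $\alpha$ is a best response to $\sigma^j$. Since $\sigma^j$ is good, $\alpha$ is $r$-close to $\alpha^*$ by (2). Stability gives $\sigma^j=\sigma^*$, and strictness then gives $\alpha=\alpha^*$. ∎

### 8.4 Proof of Theorem 2

The upper bound is (1). For the lower bound, work first in the reduced game. Let $Q^1$ be a direct mechanism satisfying the constraints of Proposition 1. Delete from $S$ the recommendations that are never made, and add an action $a_0$ that is optimal under the prior. I perturb $Q^1$ so that its equilibrium becomes strict.

For each pair of distinct states, choose two lotteries that the agent ranks strictly and oppositely in those states. This is possible because his preferences in them are distinct and non-constant. Let $\ell_\theta$ draw one of these pairs uniformly and select a lottery from it that type $\theta$ weakly prefers. Then type $\theta$ strictly prefers $\ell_\theta$ to $\ell_{\theta'}$ for every $\theta'\ne\theta$. Let $Q^2$ respond to report $\theta$ by imposing $\ell_\theta$ with probability $\chi/2$ and recommending $a_0$ otherwise. In $Q^2$, truth-telling is strictly optimal and obedience is optimal.

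By Assumption 2, each $a\in S$ is uniquely optimal at some belief $\mu_a$. Let $Q^3$ respond to report $\theta$ by recommending each $a$ with probability $\eta\mu_a(\theta)/\rho(\theta)$ and imposing $a_0$ otherwise. Here $\eta>0$ is small enough that the recommendation probabilities sum to at most one. Given truthful reports, obedience in $Q^3$ is strictly optimal after every recommendation.

Let $Q_0$ mix $Q^1$, $Q^2$ and $Q^3$ with weights $1-t-t^2$, $t$ and $t^2$, without revealing which was drawn. For small $t>0$ it has three properties.

- Obedience is strictly optimal, since it is weakly optimal in $Q^1$ and $Q^2$ and strictly optimal in $Q^3$.
- Truth-telling is strictly optimal, since a lie loses order $t$ in $Q^2$ and gains at most order $t^2$ in $Q^3$.
- Its commitment level is at most $\chi-t\chi/2+t^2<\chi$.

In the original game, reporting the merged state and obeying is then a strict equilibrium of $Q_0$. It is stable because $\Theta$ is finite. Apply Theorem 1 with $\varepsilon\le\min\{t,\chi-\chi(Q_0)\}$. The resulting mechanism has commitment level at most $\chi$, and its guarantee is at least the payoff of $Q^1$ minus $3t$. Let $t\to0$ and take the supremum over $Q^1$. ∎

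### 8.5 Proof of Theorem 3

Consider the simple mechanism with messages and signals $1,\dots,N$ that imposes nothing and replaces the message by $1$ with probability $\zeta\in[0,1)$. Plain cheap talk is the case $\zeta=0$. Stability is trivial for $N=1$, so let $N\ge2$.

Given cutoffs $0=t_0<t_1<\dots<t_N=1$, let $a_i(t)$ be the posterior mean after signal $i$ when the types in each interval $(t_{k-1},t_k)$ send $k$. These functions are continuously differentiable. A partition equilibrium is a vector $t^*$ with $a_1(t^*)<\dots<a_N(t^*)$ and
$$t_i^*+b=\tfrac12\big[a_i(t^*)+a_{i+1}(t^*)\big],\qquad i=1,\dots,N-1.\tag{7}$$
Such an equilibrium is strict. Let $T$ be the Jacobian of the right side of (7) with respect to $(t_1,\dots,t_{N-1})$.

**Lemma 4.** *If $T$ has no real eigenvalue greater than or equal to one, the equilibrium is stable.*

**Proof.** Take $p$, $\sigma$ and $\alpha$ as in the definition of stability. Let $\bar a_i$ and $v_i$ be the mean and variance of $p\alpha^*+(1-p)\alpha$ at signal $i$. For small $r$, the agent's best response is the partition with cutoffs
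$$t_i=\frac{\bar a_i+\bar a_{i+1}}2-b+\frac{v_{i+1}-v_i}{2(\bar a_{i+1}-\bar a_i)},$$
and $\|t-t^*\|=O(r)$. Every signal then has positive probability, so $\alpha$ is the pure rule $a(t)$. Thus $\bar a-a(t^*)=(1-p)[a(t)-a(t^*)]$ and $v_i=O(\|t-t^*\|^2)$. Uniformly in $p$,
$$\big[I-(1-p)T\big](t-t^*)=o(\|t-t^*\|).$$
The matrices on the left are invertible for all $p\in[0,1]$, so their inverses are uniformly bounded. Hence $t=t^*$ when $r$ is small. ∎

**Part (a).** Let $\phi$ be the density. The mean of $\theta$ conditional on an interval has positive derivatives in both endpoints. These derivatives sum to at most one. To see this, note that conditional on $\theta\in[l+s,h+s]$, the variable $\theta-s$ has density proportional to $\phi(\cdot+s)$ on $[l,h]$. By log-concavity, this density decreases in the likelihood-ratio order as $s$ rises. The bound extends to the two end intervals by continuity.

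So $T$ is nonnegative and irreducible, with row sums at most one. Its first row sum is strictly less than one, because $t_0$ is fixed. Its spectral radius is therefore less than one, and Lemma 4 applies.

**Part (b), upper bound.** This is the envelope argument of Goltsman et al. (2009), with an extra term for imposed actions. Fix an equilibrium of any mechanism, with principal's payoff $V$. Let $U(\theta)\le0$ be the best payoff available to type $\theta$. It is a maximum of finitely many quadratics, and $U'(\theta)=2\,\mathbb E[a-\theta-b\mid\theta]$ almost everywhere. Integration by parts gives
$$-\mathbb E(a-\theta-b)^2=U(0)+2\,\mathbb E[(1-\theta)(a-\theta-b)].$$
Rearranging,
$$3V=U(0)-b(1-b)+2\,\mathbb E[(1-a-b)(a-\theta)].\tag{8}$$
Cases that the principal decides contribute nothing to the last expectation, because her action is the posterior mean. Imposed actions have probability at most $\chi$, and the integrand is at most one. The upper bound follows.

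**Part (b), lower bound.** I use the mediation rule of Goltsman et al. and show that its equilibrium is stable. Choose $N\ge2$ with $2b(N-1)^2<1\le2bN^2$, and set
$$t_1^*=\frac{1-2b(N-1)^2}{2N-1}\in(0,2b],\qquad t_i^*=(2i-1)t_1^*+2b(i-1)^2\quad(1\le i\le N).$$
Then $t_N^*=1$. The posterior means are
$$a_1(t)=\frac{\zeta/2+(1-\zeta)t_1^2/2}{\zeta+(1-\zeta)t_1},\qquad a_i(t)=\frac{t_{i-1}+t_i}2\quad(i\ge2).$$
As $\zeta$ goes from $0$ to $1$, $a_1(t^*)$ goes from $t_1^*/2\le b$ to $1/2>b$. Choose $\zeta\in[0,1)$ with $a_1(t^*)=b$. Since $a_2(t^*)=2t_1^*+b$, the actions are increasing, and substitution verifies (7). Type $0$ receives his ideal action, so $U(0)=0$. By (8), the principal's payoff is $-b(1-b)/3$.

Because $a_1\ge t_1/2$,
$$\frac{\partial a_1}{\partial t_1}=\frac{(1-\zeta)(t_1-a_1)}{\zeta+(1-\zeta)t_1}\le\frac12.$$
So $T$ is symmetric and tridiagonal, with off-diagonal entries $1/4$ and diagonal entries at most $1/2$. For every nonzero vector $z$,
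$$z^\top Tz\le\tfrac12\sum_iz_i^2+\tfrac12\sum_iz_iz_{i+1}<\sum_iz_i^2.$$
By Lemma 4 the equilibrium is stable. Theorem 1 now gives $V^\star(\chi)\ge-b(1-b)/3-\varepsilon$ for every $\varepsilon\in(0,\chi]$. ∎

## References

Abreu, D. and H. Matsushima (1992). "Virtual Implementation in Iteratively Undominated Strategies: Complete Information." *Econometrica* 60, 993–1008.

Baliga, S., L. Corchón and T. Sjöström (1997). "The Theory of Implementation When the Planner Is a Player." *Journal of Economic Theory* 77, 15–33.

Barthélemy, J. and E. Mengus (2024). "Time-Consistent Implementation in Macroeconomic Games." *Theoretical Economics* 19.

Bester, H. and R. Strausz (2001). "Contracting with Imperfect Commitment and the Revelation Principle: The Single Agent Case." *Econometrica* 69, 1077–1098.

Chen, Y., N. Kartik and J. Sobel (2008). "Selecting Cheap-Talk Equilibria." *Econometrica* 76, 117–136.

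Crawford, V. and J. Sobel (1982). "Strategic Information Transmission." *Econometrica* 50, 1431–1451.

Doval, L. and V. Skreta (2022). "Mechanism Design with Limited Commitment." *Econometrica* 90, 1463–1500.

Farrell, J. (1993). "Meaning and Credibility in Cheap-Talk Games." *Games and Economic Behavior* 5, 514–531.

Geffner, I. (2026). "Sender-Receiver Games with Payment Commitments." arXiv:2610.05588.

Goltsman, M., J. Hörner, G. Pavlov and F. Squintani (2009). "Mediation, Arbitration and Negotiation." *Journal of Economic Theory* 144, 1397–1420.

Iakovlev, A. (2026). "Adversarial Elicitation." arXiv:2602.13645.

Kleiman, M. and B. Kilmer (2009). "The Dynamics of Deterrence." *Proceedings of the National Academy of Sciences* 106, 14230–14235.

Myerson, R. (1982). "Optimal Coordination Mechanisms in Generalized Principal–Agent Problems." *Journal of Mathematical Economics* 10, 67–81.
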